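# Market Concentration and the Number of Equilibrium Exit Orders of Carbon Emissive Countries

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the exit game of Aïd, Pang and Tan (2025) with $N$ countries instead of two. Production is a geometric Brownian motion started below all exit thresholds, damages are a power $\gamma\ge2$ of the remaining production, and each regulator commits to a stopping time at which it buys out its industry. We first characterise all equilibria in threshold strategies. We then let the market share and the unit profit of the $k$-th largest country be proportional to $k^{-\theta}$, with damages shared equally, and find a sharp transition at $\theta_c=(\gamma-1)/(\gamma+1)$. If $\theta>\theta_c$, all but a bounded number of the largest countries exit in increasing order of size, at explicit hitting times. This holds in every Nash equilibrium, including randomised and path-dependent ones. If $0<\theta\le\theta_c$, the number of threshold equilibria is asymptotic to $C\kappa^N$, where $\kappa$ is a step function of $\theta$ equal to the golden ratio at $\theta_c$. We also find the rate at which the limiting number of threshold equilibria explodes as $\theta\downarrow\theta_c$.

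**Keywords:** stopping games, second-mover advantage, multiple equilibria, market concentration, pollution control.

**AMS:** 60G40, 91A15, 91A55, 91B76, 05A16.

## 1 Introduction

Fossil fuels are produced by dozens of countries of very unequal size. Each keeps the profit from its own production and bears only part of the damage. When damages are convex, the exit of one producer makes it cheaper for the others to stay, so every country would like another to leave first. A phase-out therefore requires agreement on an order of exit.

Aïd, Pang and Tan (2025) model this conflict as a stopping game between two regulators, and show that both orders can be equilibria. In a separate part of their paper, a single regulator faces many firms whose sizes follow a power law. There they observe numerically that concentration makes the market easier to close.

Taken together, these findings raise a question. When many producers each answer to their own regulator, does concentration settle the order of exit? There are $N!$ candidate orders. Far down the ranking, neighbouring countries are almost identical, which suggests that they can exchange places. But they are also small and hardly affect each other, which suggests that each exits according to its own profit. Under a power law these two effects have the same order of magnitude, and the exponent decides which one prevails.

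**Results** We keep the open-loop notion of equilibrium of Aïd, Pang and Tan, and their assumption that production starts below all exit thresholds. First, for arbitrary shares and profits, we characterise the equilibria in threshold strategies by $N(N-1)$ explicit inequalities on the order of exit, and we prove that one exists.

Second, let shares and unit profits be proportional to $k^{-\theta}$, and let damages be shared equally. The critical concentration is
$$\theta_c=\frac{\gamma-1}{\gamma+1}.$$
It does not depend on the drift, the volatility or the discount rate.

- Above $\theta_c$, all Nash equilibria in randomised stopping times prescribe the same exit times to all but the $K$ largest countries, with $K$ independent of $N$. The number of threshold equilibria is eventually constant in $N$. As $\theta\downarrow\theta_c$, the logarithm of this constant grows like $(\theta-\theta_c)^{-(\gamma+1)/2}$.
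- For $0<\theta\le\theta_c$, the number of threshold equilibria grows exponentially. Its growth rate is that of a class of permutations which we describe explicitly. Just below $\theta_c$, this class is counted by the Fibonacci numbers.
- For every $\theta>0$, threshold equilibria agree on the expected exit date of the $k$-th country up to $O(1/k)$.

The transition is proved more generally when shares and profits have different exponents.

**Related literature** The closest work is Theorem 3.1 of Aïd, Pang and Tan (2025), which gives the threshold equilibria for $N=2$. Their compensation mechanism comes from He, Tan and Zou (2023). They remark that their approach extends to more markets, but do not carry out the extension.

In a deterministic adoption game with commitment, Reinganum (1981) finds that identical firms can move in any order. Ghemawat and Nalebuff (1985) relate the order of exit from a declining industry to size, and Murto (2004) treats a duopoly under uncertainty. Georgiadis, Kim and Kwon (2022) and Décamps, Gensbittel and Mariotti (2022) study whether two asymmetric players can randomise in a war of attrition. The latter show that they can, which is why our uniqueness result covers randomised strategies.

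With more players, Argenziano and Schmidt-Dengler (2012) show that entry in a preemption game need not follow efficiency. Abbring and Yu (2026) study stopping games with strategic complements, and select one equilibrium by a refinement. Ferrari, Riedel and Steg (2017) study divisible irreversible contributions to a public good. We know of no earlier asymptotic count of equilibrium orders in a stopping game with heterogeneous players, and of no transition of the kind found here.

Several of our tools are classical. The change of measure is that of Beibel and Lerche (1997), and randomisation follows Touzi and Vieille (2002). Existence uses a weighted potential in the sense of Monderer and Shapley (1996). That equilibrium thresholds can be computed as if nobody else would move again recalls Leahy (1993).

**Roadmap** Section 2 presents the game and its threshold equilibria. Section 3 states the results for power-law markets. Section 4 applies them to the crude oil parameters of Aïd, Pang and Tan, and Section 5 concludes. All proofs are in the Appendix.

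## 2 The case of $N$ interacting markets

### 2.1 Model

Production follows $dX_t=\mu X_t\,dt+\sigma X_t\,dW_t$, with $X_0=x_0>0$. A production rate $x$ causes damage at rate $\ell x^\gamma$, with $\ell>0$, and the discount rate is $\rho$. Throughout,
$$\sigma>0,\qquad \mu>\sigma^2/2,\qquad \gamma\ge2,\qquad \mu<\rho<\gamma\mu+\tfrac12\sigma^2\gamma(\gamma-1).\tag{2.1}$$
Let $m\in(1,\gamma)$ be the positive root of $\mu m+\frac12\sigma^2m(m-1)=\rho$, and set
$$a:=\frac1{\gamma\mu+\frac12\sigma^2\gamma(\gamma-1)-\rho},\qquad b:=\frac1{\rho-\mu},\qquad \nu:=\gamma-m,\qquad q:=\frac{\nu}{\gamma-1}\in(0,1).$$

Country $i\in\{1,\dots,N\}$ has market share $\lambda_i>0$ and unit profit $\pi_i>0$, and bears a fraction $s_i>0$ of the damage. We have $\sum_i\lambda_i=\sum_is_i=1$.

We work on the canonical space of $W$ and of uniform variables $U_1,\dots,U_N$, all independent. Let $\mathbb F^i$ be the right-continuous filtration generated by $W$ and $U_i$. A strategy of regulator $i$ is an a.s. finite $\mathbb F^i$-stopping time $\tau$ with finite expected damage:
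$$\mathbb E\Big[\int_0^\tau e^{-\rho t}X_t^\gamma\,dt\Big]<\infty.\tag{2.2}$$
The set of these strategies is $\mathcal T_i$. It contains the hitting times $H(y):=\inf\{t\ge0:X_t\ge y\}$. Condition (2.2) replaces the $L\log L$ condition of Aïd, Pang and Tan. A stopping time that violates it gives payoff $-\infty$.

At its exit time, a regulator pays its industry the value of its future profits. Its payoff is
$$J_i:=\mathbb E\Big[\int_0^{\tau_i}e^{-\rho t}\pi_i\lambda_iX_t\,dt-e^{-\rho\tau_i}b\pi_i\lambda_iX_{\tau_i}-s_i\ell\int_0^\infty e^{-\rho t}\Big(\sum_{j}\lambda_jX_t\mathbf 1_{\{t<\tau_j\}}\Big)^\gamma dt\Big].$$
For $N=2$ and $s_1=s_2=1/2$, these are the payoffs of Aïd, Pang and Tan (2025, Section 3.1).

**Definition 2.1.** A profile $(\tau_1,\dots,\tau_N)$ is a *Nash equilibrium* if each $\tau_i$ maximises $J_i$ over $\mathcal T_i$, given the other stopping times. It is a *threshold equilibrium* if, in addition, each $\tau_i$ is of the form $H(y)$ with $y$ constant.

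### 2.2 Main result

For $r\ge0$, define
$$A_i(r):=\frac{(r+\lambda_i)^\gamma-r^\gamma}{\lambda_i},\qquad p_i:=\frac{m-1}{\nu}\,\frac{2b\pi_i}{a\ell s_i},\qquad z_i(r):=\Big(\frac{p_i}{A_i(r)}\Big)^{1/(\gamma-1)}.$$
Notice that $A_i(r)$ is the mean of $\gamma x^{\gamma-1}$ over $[r,r+\lambda_i]$. It is therefore increasing and convex in $r$. The level $z_i(r)$ is where country $i$ would exit if the others kept a total share $r$ forever. As in the two-country case, we assume throughout that
$$x_0<\min_i z_i(1-\lambda_i).\tag{2.3}$$

An *order* is a permutation $w=(w_1,\dots,w_N)$ of the countries, listed **from the last to exit to the first**. Set
$$S_0:=0,\qquad S_u:=\lambda_{w_1}+\dots+\lambda_{w_u},\qquad y_u:=z_{w_u}(S_{u-1}).$$
For positions $u\ne v$, with $i=w_u$, let
$$G_{u,v}:=\begin{cases}\displaystyle\int_{S_{v-1}}^{S_v}\big(y_v^\nu-z_i(r)^\nu\big)\,dA_i(r),&v<u,\\[3mm] \displaystyle\int_{S_{v-1}-\lambda_i}^{S_v-\lambda_i}\big(z_i(r)^\nu-y_v^\nu\big)\,dA_i(r),&v>u.\end{cases}$$
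This measures what country $i$ loses by moving past country $w_v$. Finally, $I(u,v)$ denotes the set of integers between $u$ and $v$, with $u$ excluded and $v$ included.

**Theorem 2.1 (Threshold equilibria).** *Assume (2.1) and (2.3).*

*(i) The threshold equilibria are exactly the profiles $\tau_{w_u}=H(y_u)$, $u=1,\dots,N$, where the order $w$ satisfies*
$$\sum_{t\in I(u,v)}G_{u,t}\ge0\qquad\text{for all }u\ne v.\tag{2.4}$$
*For such an order $y_1>\dots>y_N>x_0$, so distinct orders give distinct equilibria.*

*(ii) At least one order satisfies (2.4).*

We write $\mathcal E_N$ for the set of orders satisfying (2.4), and $e_N:=|\mathcal E_N|$.

**Remark 2.1.** (i) For $N=2$, equal damage shares and $w=(2,1)$, condition (2.4) reads $z_1\le z_{2,h}$ and $z_{1,l}\le z_2$ in the notation of Aïd, Pang and Tan. This agrees with their Theorem 3.1.

(ii) Condition (2.4) does not involve $x_0$. It is unchanged if all the $\lambda_i$, or all the $p_i$, are multiplied by a positive constant.

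## 3 The case of power-law market shares

### 3.1 Model

We label the countries from the largest to the smallest, and assume that for some $\theta,\eta>0$,
$$\lambda_k\propto k^{-\theta},\qquad \pi_k/s_k\propto k^{-\eta},\qquad k=1,\dots,N.\tag{3.1}$$
The proportionality constants may depend on $N$. The relevant parameter is
$$D:=\frac{(\gamma-1)\max(1-\theta,0)}{2\eta}.$$

The following heuristic explains its role. Near rank $k$, the values $p_k$ of two neighbours differ by a relative amount $\eta/k$. One exit lowers the marginal damage by a relative amount $(\gamma-1)\lambda_k/(\lambda_1+\dots+\lambda_k)\approx2D\eta/k$. A country that moves past a neighbour weighs the average of the marginal damages before and after that neighbour's exit, which halves this effect. Thus $D$ is the difference in rank that the second-mover advantage can offset.

For a finite sequence $w$ of distinct numbers, let $\delta_{u,t}:=\operatorname{sgn}(t-u)(w_u-w_t)$. This is positive exactly when the two entries are in decreasing order.

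**Definition 3.1.** For $D\ge0$, the sequence $w$ is *$D$-balanced* if
$$\sum_{t\in I(u,v)}(D-\delta_{u,t})\ge0\qquad\text{for all }u\ne v.\tag{3.2}$$

In words, an entry is at most $D$ above the mean of any block immediately after it, and at most $D$ below the mean of any block immediately before it. Let $g_n$ be the number of $D$-balanced permutations of $\{1,\dots,n\}$, and let $\varphi:=(1+\sqrt5)/2$.

**Proposition 3.1.** *For each $D\ge0$ there is an algebraic number $\kappa(D)\ge1$ such that $g_n\kappa(D)^{-n}$ has a finite positive limit. The function $\kappa$ is a nondecreasing right-continuous step function. With $d=\lfloor D\rfloor+1$,*
$$(d!)^{1/d}\le\kappa(D)\le d.$$
*On $[1,\frac32)$ it equals $\varphi$. On $[\frac32,2)$ it equals the real root $1.839\ldots$ of $x^3=x^2+x+1$.*

### 3.2 Main result

Let $\Lambda_n:=\lambda_1+\dots+\lambda_n$, with $\Lambda_n=0$ for $n\le0$. Let $\bar y_n:=z_n(\Lambda_{n-1})$. This is the threshold of country $n$ when countries exit in increasing order of size.

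**Theorem 3.1 (Uniqueness and multiplicity).** *Assume (2.1), (2.3) and (3.1). The constants below do not depend on $N$.*

*(i) If $D<1$, there is $K$ such that, for $N>K$, every Nash equilibrium satisfies almost surely*
$$\tau_n=H(\bar y_n)\ \text{ for }K<n\le N,\qquad \tau_N<\dots<\tau_{K+1}<\min_{k\le K}\tau_k.$$
*Moreover, $e_N$ equals a constant $e_\infty\ge1$ for all large $N$.*

*(ii) If $D\ge1$, there is $C\in(0,\infty)$ such that $e_N\sim C\,\kappa(D)^N$ as $N\to\infty$.*

*(iii) For any $D$, there are $B$ and $C'$ such that every $w\in\mathcal E_N$ satisfies $|w_u-u|\le B$ for all $u$. In the corresponding equilibrium,*
$$\big|\mathbb E[\tau_k]-\mathbb E[H(\bar y_k)]\big|\le C'/k,\qquad k=1,\dots,N.$$

**Remark 3.1.** Part (i) makes no claim about the order of the $K$ largest countries. It also relies on the regular spacing in (3.1), since two identical countries can be exchanged in any equilibrium.

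### 3.3 The case of profits proportional to size

Aïd, Pang and Tan (2025, Section 4) take power-law shares and unit profits proportional to shares. With equally shared damages, this is the case $\eta=\theta$.

**Theorem 3.2 (Critical concentration).** *Assume (2.1) and (2.3). Let $\lambda_k\propto k^{-\theta}$, $\pi_k\propto\lambda_k$ and $s_k=1/N$, and set $\theta_c:=(\gamma-1)/(\gamma+1)$.*

*(i) Theorem 3.1(i) applies if $\theta>\theta_c$, and Theorem 3.1(ii) applies if $0<\theta\le\theta_c$. In particular, $e_N\sim C\varphi^N$ when $\frac{\gamma-1}{\gamma+2}<\theta\le\theta_c$.*

*(ii) With $\zeta$ the Riemann zeta function, as $\theta\downarrow\theta_c$,*
$$\log e_\infty\ \sim\ \Big(\frac{\theta_c(1-\theta_c)^2\,|\zeta(\theta_c)|}{\theta-\theta_c}\Big)^{(\gamma+1)/2}\log\varphi.$$

The growth rate $\lim_N e_N^{1/N}$ thus jumps from $1$ to $\varphi$ and takes no value in between. At $\theta_c$ itself, neighbours are indifferent to first order about exchanging places. The tie is broken in favour of multiplicity by the constant term in the expansion of $\sum_{k\le n}k^{-\theta}$, which is $\zeta(\theta)<0$.

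## 4 Economic application

For crude oil, Aïd, Pang and Tan take $\gamma=4$ and let $\theta$ vary between $0.1$ and $1$. Suppose that each producer has its own regulator, that damages are shared equally and that (2.3) holds. Then $D=3(1-\theta)/(2\theta)$, and the critical value $\theta_c=3/5$ lies inside their range.

| Concentration | $D$ | Threshold equilibria as $N\to\infty$ |
|---|---|---|
| $3/5<\theta\le1$ | $[0,1)$ | eventually constant |
| $1/2<\theta\le3/5$ | $[1,3/2)$ | $\sim C\,(1.618\ldots)^N$ |
| $3/7<\theta\le1/2$ | $[3/2,2)$ | $\sim C\,(1.839\ldots)^N$ |
| $\theta=0.1$ | $13.5$ | $\sim C\kappa^N$, with $6<\kappa\le14$ |

In a concentrated market, only a bounded group of large producers has an order to negotiate. In a fragmented market there are exponentially many equilibria, but Theorem 3.1(iii) limits what is at stake for the small producers.

More convex damages make agreement harder: $\theta_c$ is $1/3$ for quadratic damages and tends to $1$ as $\gamma\to\infty$. The incidence of damages also matters. If $\pi_k\propto\lambda_k$ and $s_k\propto\lambda_k^\chi$ with $0\le\chi<1$, then $\eta=(1-\chi)\theta$. The critical concentration becomes $(\gamma-1)/(\gamma+1-2\chi)$, which increases with $\chi$.

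## 5 Conclusion

In a power-law market that starts below its exit thresholds, concentration removes the ambiguity in the order of exit, apart from a bounded number of large producers, exactly when $D<1$. Otherwise the number of threshold equilibria grows at least as fast as a constant times the Fibonacci numbers. These results concern regulators who commit to a stopping time. We have not studied regulators who react to observed deviations, or markets that start above some exit threshold.

## A Appendix

### A.1 The cost of a regulator

Let $\mathbb G=(\mathcal G_t)$ be the right-continuous filtration generated by $W$ and all the $U_i$. Call a $\mathbb G$-stopping time *admissible* if it is a.s. finite and satisfies (2.2). The maximum of finitely many admissible times is admissible.

Let $\mathbb Q$ be the probability under which $W_t-m\sigma t$ is a Brownian motion, with the $U_i$ still uniform and all variables independent. Let $M_t:=e^{-\rho t}(X_t/x_0)^m$. By Girsanov's theorem, $d\mathbb Q=M_\tau\,d\mathbb P$ on $\mathcal G_\tau\cap\{\tau<\infty\}$ for every stopping time $\tau$.

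**Lemma A.1.** *If $\tau$ is admissible, then $\mathbb Q(\tau<\infty)=1$, the measures $\mathbb P$ and $\mathbb Q$ are equivalent on $\mathcal G_\tau$, and*
$$x_0^m\,\mathbb E^{\mathbb Q}[X_\tau^{1-m}]=\mathbb E[e^{-\rho\tau}X_\tau]=x_0-\frac1b\,\mathbb E\int_0^\tau e^{-\rho t}X_t\,dt,$$
$$x_0^m\,\mathbb E^{\mathbb Q}[X_\tau^{\nu}]=x_0^\gamma+\frac1a\,\mathbb E\int_0^\tau e^{-\rho t}X_t^\gamma\,dt.\tag{A.1}$$

*Proof.* For $(k,c)=(1,-1/b)$, $(m,0)$ and $(\gamma,1/a)$, Itô's formula gives
$$\mathbb E[e^{-\rho(\tau\wedge t)}X^k_{\tau\wedge t}]=x_0^k+c\,\mathbb E\int_0^{\tau\wedge t}e^{-\rho s}X_s^k\,ds.$$
By (2.2), $\mathbb E[e^{-\rho t}X_t^\gamma\mathbf 1_{\{t<\tau\}}]\to0$ along a sequence $t\to\infty$. Since $x^k\le1+x^\gamma$, the same holds with $k$ in place of $\gamma$. By monotone convergence we may replace $\tau\wedge t$ by $\tau$. The case $k=m$ gives $\mathbb E[M_\tau]=1$, and the other two cases give the formulas. ∎

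Fix $i$ and the strategies of the other countries. Integrating over the $U_j$, define
$$\bar A^i_t:=\mathbb E\Big[A_i\Big(\sum_{j\ne i}\lambda_j\mathbf 1_{\{t<\tau_j\}}\Big)\,\Big|\,W\Big],\qquad T_i(h):=\inf\{t\ge0:\bar A^i_t\le h\}.$$
The process $\bar A^i$ is adapted, right-continuous and nonincreasing. Its values lie between $A_i(0)>0$ and $A_i^0:=A_i(1-\lambda_i)$.

For $x,h>0$, let
$$f_i(x,h):=\frac{\nu}{m-1}\,p_ix^{1-m}+hx^\nu .$$
As a function of $x$, this has the unique minimiser $(p_i/h)^{1/(\gamma-1)}$. The minimum value $f_i^*(h)$ has derivative $(p_i/h)^q$.

**Lemma A.2.** *Maximising $J_i$ over $\tau\in\mathcal T_i$ is equivalent to minimising the finite quantity $\mathbb E^{\mathbb Q}[C^i_\tau]$, where*
$$C^i_t:=f_i(X_t,\bar A^i_t)+\int_{\bar A^i_t}^{A_i^0}X^\nu_{T_i(h)}\,dh.$$

*Proof.* For $R\ge0$ we have $(R+\lambda_i\mathbf 1_{\{t<\tau\}})^\gamma=R^\gamma+\lambda_iA_i(R)\mathbf 1_{\{t<\tau\}}$. By independence of the $U_j$, the part of the damage that depends on $\tau$ is $s_i\ell\lambda_i$ times
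$$\mathbb E\int_0^\tau e^{-\rho t}X_t^\gamma\bar A^i_t\,dt=\int_0^{A_i^0}\mathbb E\int_0^{\tau\wedge T_i(h)}e^{-\rho t}X_t^\gamma\,dt\,dh.$$
Apply Lemma A.1 to $\tau$ and to each $\tau\wedge T_i(h)$. Since $T_i(h)\le\tau$ exactly when $h\ge\bar A^i_\tau$, we obtain $J_i=\text{const}-a\ell s_i\lambda_ix_0^m\,\mathbb E^{\mathbb Q}[C^i_\tau]$. ∎

For any $A\in[\bar A^i_t,A_i^0]$, the cost can also be written as
$$C^i_t=f_i(X_t,A)+\int_A^{A_i^0}X^\nu_{T_i(h)}\,dh+\int_{\bar A^i_t}^A\big(X^\nu_{T_i(h)}-X_t^\nu\big)\,dh.\tag{A.2}$$

**Lemma A.3.** *Every best response $\tau$ of country $i$ satisfies $X_\tau^{\gamma-1}\bar A^i_\tau\ge p_i$ almost surely.*

*Proof.* Let $A=\bar A^i_\tau$, $x^*=(p_i/A)^{1/(\gamma-1)}$ and $\tau'=\inf\{t\ge\tau:X_t\ge x^*\}$. Since $x^*\le z_i(0)$, we have $\tau'\in\mathcal T_i$.

On $\{X_\tau<x^*\}$, apply (A.2) at $t=\tau'$. For $h\in[\bar A^i_{\tau'},A)$ we have $T_i(h)\in(\tau,\tau']$, so the last integral is nonpositive. Hence
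$$C^i_{\tau'}-C^i_\tau\le f_i(x^*,A)-f_i(X_\tau,A)<0.$$
Outside this event $\tau'=\tau$. By optimality, the event is null. ∎

### A.2 Proof of Theorem 2.1

(i) Fix $i$, and let the other countries use thresholds $x_0\le\xi_1\le\dots\le\xi_{N-1}$. Let $r_n$ be their total share after the first $n$ of them have left. For $0\le n\le N-1$, set
$$\Phi_n(x):=f_i(x,A_i(r_n))+\sum_{k=1}^n\big(A_i(r_{k-1})-A_i(r_k)\big)\xi_k^\nu.$$
For any strategy $\tau$ we have $C^i_\tau=\Phi_n(X_\tau)$, where $n$ is the number of other exits up to time $\tau$. Moreover,
$$\Phi_n(x)-\Phi_{n-1}(x)=\big(A_i(r_{n-1})-A_i(r_n)\big)(\xi_n^\nu-x^\nu).$$
Thus $c_i(x):=\min_n\Phi_n(x)$ is attained at $n(x):=\#\{k:\xi_k\le x\}$. For $x\ge x_0$, it is the cost of $H(x)$. With $R_i(x):=r_{n(x)}$, we have for all $x>0$
$$c_i(x)=\frac{\nu}{m-1}\,p_ix^{1-m}+\nu\int_0^xA_i(R_i(y))\,y^{\nu-1}dy.\tag{A.3}$$

The unique minimiser of $\Phi_n$ is $z_i(r_n)$, which exceeds $x_0$ by (2.3). Let $\Phi_n^*$ be the minimum value. Every strategy costs at least $\min_n\Phi_n^*=\min_{x>0}c_i(x)$, and a hitting time attains this bound. Therefore $H(x)$ is a best response in $\mathcal T_i$ if and only if
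$$x=z_i(r_{n(x)})\qquad\text{and}\qquad\Phi^*_{n(x)}=\min_n\Phi_n^*.\tag{A.4}$$

Such an $x$ differs from all the $\xi_k$. Otherwise $\Phi_{n(x)-1}(x)=\Phi_{n(x)}(x)$, so $x$ would also minimise $\Phi_{n(x)-1}$, whose minimiser is different. A threshold equilibrium therefore defines an order $w$. By the first condition in (A.4), its thresholds are the $y_u$. The derivative of $f_i^*$ gives
$$\Phi_n^*-\Phi_{n-1}^*=\int_{r_n}^{r_{n-1}}\big(\xi_n^\nu-z_i(r)^\nu\big)\,dA_i(r).$$
Summing these increments shows that the second condition in (A.4) is (2.4).

Conversely, let $w$ satisfy (2.4). Since $z_{w_u}$ is strictly decreasing, $G_{u,u-1}\ge0$ implies $y_{u-1}>y_u$. Also $y_N>x_0$ by (2.3). The countries thus exit in the order $w$, and (A.4) holds for each of them.

(ii) On $[x_0,\infty)^N$, the function
$$(x_1,\dots,x_N)\mapsto\frac{\nu}{m-1}\sum_i\lambda_ip_ix_i^{1-m}+\nu\int_0^\infty\Big(\sum_j\lambda_j\mathbf 1_{\{y<x_j\}}\Big)^\gamma y^{\nu-1}dy$$
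is continuous and tends to infinity with $\max_ix_i$. By (A.3), it equals $\lambda_ic_i(x_i)$ plus a term independent of $x_i$. Any minimiser is therefore a threshold equilibrium. ∎

From now on we assume (3.1). By Remark 2.1(ii), when studying $\mathcal E_N$ or ratios of shares we may take $\lambda_k=k^{-\theta}$ and $p_k=k^{-\eta}$ for all $k\ge1$. Then $G_{u,v}$ depends only on the first $\max(u,v)$ entries of $w$. We will often use $\lambda_k/\Lambda_k\le1/k$.

### A.3 Proof of Theorem 3.1(i)

We show that the smallest remaining country loses, path by path, if it waits for any other country to exit. The proof rests on a deterministic inequality.

**Lemma A.4.** *Assume $D<1$. There is $K\ge1$ such that the following holds for $n>K$. Let $\alpha_1,\dots,\alpha_{n-1}$ be nondecreasing Lipschitz functions on $[0,\bar\xi]$ that vanish at $0$. Suppose that their final values $\bar\alpha_k$ are not all zero, and that*
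$$\bar\alpha_k\le\beta_k:=(\gamma-1)\lambda_k/\Lambda_{n-1},\qquad V:=1-\sum_k\alpha_k>0.$$
*Then*
$$\sum_{k<n}\int_0^{\bar\xi}\Big[\Big(\frac{(n/k)^\eta}{V+\alpha_k}\Big)^q-V^{-q}\Big]\,d\alpha_k>0.\tag{A.5}$$

*Proof.* Since $x^q-1\ge q\log x$ and $V\le1$, it is enough to prove $\Pi>\Gamma$, where
$$\Pi:=\eta\sum_k\bar\alpha_k\log\frac nk>0,\qquad\Gamma:=\sum_k\int V^{-q}\log\Big(1+\frac{\alpha_k}V\Big)\,d\alpha_k.$$
Let $D_n^*:=\max_{k<n}\beta_k/(2\eta\log(n/k))$. The function $x^\theta\log(n/x)$ is unimodal, so this maximum is attained at $k=1$ or $k=n-1$. The value at $k=1$ tends to $0$, and the value at $k=n-1$ tends to $D$. Thus $D_n^*\to D$. Fix $\delta\in(0,1)$ with $D<(1-\delta)^2$.

*Case 1: $\sum_k\bar\alpha_k\le\delta$.* Then $V\ge1-\delta$, and for large $n$,
$$\Gamma\le\frac{\sum_k\bar\alpha_k^2}{2(1-\delta)^2}\le\frac{D_n^*}{(1-\delta)^2}\,\Pi<\Pi.$$

*Case 2: $\sum_k\bar\alpha_k>\delta$.* Choose $\epsilon\in(0,1)$ with $(\gamma-1)\epsilon/(1-\epsilon)\le\delta/2$. Since $\beta_k\le(\gamma-1)/k$, the indices $k>(1-\epsilon)n$ contribute at most $\delta/2$ to $\sum_k\bar\alpha_k$. Hence
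$$\Pi\ge c:=\frac{\eta\delta}2\log\frac1{1-\epsilon}.$$
Let $\alpha^*:=\max_k\bar\alpha_k\le1$. Since $\sum_kd\alpha_k=-dV$,
$$\Gamma\le\psi(\alpha^*),\qquad\psi(x):=\int_0^1v^{-q}\log(1+x/v)\,dv.$$
The function $\psi$ is finite and increasing, and tends to $0$ at $0$. Fix $x_1>0$ with $\psi(x_1)<c$. If $\alpha^*\le x_1$, we are done. Otherwise the index attaining $\alpha^*$ is at most $(\gamma-1)/x_1$. For large $n$ we then have
$$\Pi\ge\eta x_1\log\frac{nx_1}{\gamma-1}>\psi(1)\ge\Gamma.\qquad∎$$

Fix a Nash equilibrium. Write $H_n:=H(\bar y_n)$ and $H_{N+1}:=0$. We have $\bar y_n>\bar y_{n+1}$, because $p_n>p_{n+1}$ and $A_n(\Lambda_{n-1})<A_{n+1}(\Lambda_n)$.

We argue by downward induction on $n>K$. Assume that almost surely $\tau_k=H_k$ for $k>n$ and $\tau_k>H_{n+1}$ for $k\le n$. Nothing is assumed when $n=N$. We prove that $\tau_n=H_n$ and that $\tau_k>H_n$ for $k<n$. By Lemma A.1, these statements may be read under $\mathbb P$ or under $\mathbb Q$.

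*Step 1: comparison with $H_n$.* Let $A_*:=A_n(\Lambda_{n-1})$. By the induction hypothesis,
$$c_*:=f_n^*(A_*)+\int_{A_*}^{A_n^0}X^\nu_{T_n(h)}\,dh$$
is a constant. Formula (A.2), with $t=H_n$ and $A=A_*$, gives $C^n_{H_n}\le c_*$. Writing $\tau=\tau_n$, we deduce that $\mathbb E^{\mathbb Q}[C^n_\tau]\le c_*$.

On the other hand, $\bar A^n_\tau\le A_*$ and
$$C^n_\tau-c_*=\big[f_n(X_\tau,\bar A^n_\tau)-f_n^*(\bar A^n_\tau)\big]+\int_{\bar A^n_\tau}^{A_*}\Big(X^\nu_{T_n(h)}-\Big(\frac{p_n}h\Big)^q\Big)dh.\tag{A.6}$$
The bracket is nonnegative. We show that the integral is strictly positive, $\mathbb Q$-a.s. on $\{\bar A^n_\tau<A_*\}$.

*Step 2: the levels at which the others exit.* For $k<n$ let $F_k(t):=\mathbb P(\tau_k\le t\mid W)$, defined by integrating over $U_k$. Let $F=(F_k)_{k<n}$, with $F(0-)=0$. For $x\in[0,1]^{n-1}$, define
$$\Psi(x):=\mathbb E\Big[A_n\Big(\sum_{k<n}\lambda_kZ_k\Big)\Big],$$
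where the $Z_k\in\{0,1\}$ are independent and $Z_k=0$ with probability $x_k$. Then $\Psi(0)=A_*$, and $\bar A^n_t=\Psi(F(t))$ for $t\ge H_{n+1}$.

The function $\Psi$ is affine in each coordinate. Since $A_n$ is increasing and convex, $\Delta_k:=-\partial_k\Psi$ is positive and nonincreasing in each coordinate. Since $rA_n'(r)\le(\gamma-1)A_n(r)$,
$$\Delta_k(0)\le\lambda_kA_n'(\Lambda_{n-1})\le\beta_kA_*.\tag{A.7}$$

Let $\Psi^k(x):=\Psi(x)+x_k\Delta_k(x)$, which is the value of $\Psi$ when $x_k$ is replaced by $0$. We have $A_k(r+\lambda_n)\le A_n(r+\lambda_k)$. Indeed, both sides are means of $\gamma y^{\gamma-1}$ over intervals with the same right endpoint, and the first interval is longer. Consequently $\bar A^k_t\le\Psi^k(F(t))$ for $t\ge H_{n+1}$. Lemma A.3 and Fubini's theorem now give, for $\mathbb Q$-almost every path,
$$X_t^{\gamma-1}\ge p_k/\Psi^k(F(t))\qquad\text{for }dF_k\text{-almost every }t.\tag{A.8}$$

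*Step 3: filling the jumps.* Fix such a path and a value of $\tau$ with $\bar A^n_\tau<A_*$. Let $\Sigma:=\sum_kF_k$ and $\bar\xi:=\Sigma(\tau)>0$. For $\xi\in(0,\bar\xi]$, set $t(\xi):=\inf\{t:\Sigma(t)\ge\xi\}$. Let $\tilde F(\xi)$ be the point of the segment $[F(t(\xi)-),F(t(\xi))]$ whose coordinates sum to $\xi$, and let $\tilde F(0)=0$.

Each $\tilde F_k$ is nondecreasing and Lipschitz. For $t\le\tau$ we have $\tilde F(\Sigma(t))=F(t)$, and $t(\xi)\le t$ exactly when $\xi\le\Sigma(t)$. Hence $t(\cdot)$ maps $d\tilde F_k$ to the restriction of $dF_k$ to $[0,\tau]$. Also, $\Psi\circ\tilde F$ decreases strictly from $A_*$ to $\bar A^n_\tau$, and $T_n(\Psi(\tilde F(\xi)))=t(\xi)$.

Define
$$\alpha_k(\xi):=\frac1{A_*}\int_0^\xi\Delta_k(\tilde F)\,d\tilde F_k,\qquad\text{so that}\qquad V=1-\sum_k\alpha_k=\frac{\Psi(\tilde F)}{A_*}>0.$$
By (A.7), $\alpha_k\le\beta_k$. Since $\Delta_k(\tilde F)$ is nonincreasing, $\tilde F_k\Delta_k(\tilde F)\le A_*\alpha_k$. Therefore
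$$\Psi^k(F(t(\xi)))\le\Psi^k(\tilde F(\xi))\le A_*\big(V(\xi)+\alpha_k(\xi)\big).$$
Substitute $h=A_*V(\xi)$ in the integral in (A.6), and use (A.8). The integral is at least $A_*^{1-q}p_n^q$ times the left side of (A.5). By Lemma A.4, it is strictly positive.

*Step 4: conclusion.* The expectation of (A.6) is nonpositive, so $\bar A^n_\tau=A_*$ and $X_\tau=\bar y_n$ almost surely. Thus $\tau\ge H_n$. By (A.1), $\mathbb E\int_{H_n}^\tau e^{-\rho t}X_t^\gamma\,dt=0$, so $\tau=H_n$. Finally, $\bar A^n_{H_n}=A_*$ means that $F(H_n)=0$, that is, $\tau_k>H_n$ for all $k<n$. This completes the induction.

In particular, for $N>K$ every $w\in\mathcal E_N$ has $w_N=N$. Deleting this entry maps $\mathcal E_N$ injectively into $\mathcal E_{N-1}$. The positive integers $e_N$ are therefore eventually nonincreasing, hence eventually constant. ∎

### A.4 Proof of Theorem 3.1(iii)

For an integer $B$, call a permutation *$B$-banded* if $w_u-w_v\le B$ whenever $u<v$. The difference $w_u-u$ is the number of smaller entries after $u$ minus the number of larger entries before $u$. A $B$-banded permutation therefore satisfies
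$$|w_u-u|\le B,\qquad\Lambda_{u-B}\le S_u\le\Lambda_u.\tag{A.9}$$

Let $w\in\mathcal E_N$ and $u<v$, and write $i=w_u$, $j=w_v$. Recall that $y_v<y_u$, and that $y_u$ and $y_v$ minimise $c_i$ and $c_j$ over $(0,\infty)$.

*Step 1: a rough bound.* By (A.3), the inequality $c_i(y_u)\le c_i(y_v/2)$ implies
$$p_i\int_{y_v/2}^\infty x^{-m}dx\ge\int_{y_v/2}^{y_v}A_i(R_i(x))\,x^{\nu-1}dx.$$
For $x<y_v$,
$$A_i(R_i(x))\ge A_i(S_v-\lambda_i)\ge S_v^{\gamma-1}\ge A_j(S_{v-1})/\gamma=p_jy_v^{1-\gamma}/\gamma.$$
The powers of $y_v$ cancel, and we get $p_j\le C_0p_i$ with $C_0=C_0(\gamma,m)\ge1$. Hence $i\le C_1j$, where $C_1:=C_0^{1/\eta}$.

It follows that every $k<i/C_1$ is listed before position $u$. Together with $i$, these are at least $i/C_1$ countries, each with share at least $\lambda_i$. Thus $S_u\ge i\lambda_i/C_1$.

*Step 2: an exchange.* Suppose now that $i>j$. On $(y_v,y_u)$ we have $R_j=R_i+\lambda_i\ge S_u$. The inequalities $c_j(y_v)\le c_j(y_u)$ and $c_i(y_u)\le c_i(y_v)$ read, with integrals over $(y_v,y_u)$,
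$$p_j\int x^{-m}dx\le\int A_j(R_j)\,x^{\nu-1}dx,\qquad p_i\int x^{-m}dx\ge\int A_i(R_j-\lambda_i)\,x^{\nu-1}dx.$$
We have $A_j(S)\le\gamma(S+\lambda_j)^{\gamma-1}$. By Jensen's inequality, $A_i(S-\lambda_i)\ge\gamma(S-\lambda_i/2)^{\gamma-1}$. Therefore
$$\Big(\frac ij\Big)^\eta\le\sup_{S\ge S_u}\frac{A_j(S)}{A_i(S-\lambda_i)}\le\Big(1+\frac{3\lambda_j}{S_u}\Big)^{\gamma-1}\le\Big(1+\frac{3C_1^{1+\theta}}i\Big)^{\gamma-1}.$$
Since $\log(i/j)\ge(i-j)/i$, the order $w$ is $B$-banded for any integer
$$B\ge3(\gamma-1)C_1^{1+\theta}/\eta.\tag{A.10}$$

*Step 3: exit dates.* Let $k=w_u$. Then $(y_u/\bar y_k)^{\gamma-1}=A_k(\Lambda_{k-1})/A_k(S_{u-1})$. By (A.9),
$$\Lambda_{k-1-2B}\le S_{u-1}\le\Lambda_{k-1+B}.$$
These bounds do not depend on $N$, and both equal $\Lambda_{k-1}(1+O(1/k))$ as $k\to\infty$. Since also $A_k(0)>0$, we get $|\log(y_u/\bar y_k)|=O(1/k)$ for all $k\ge1$. We conclude with the formula $\mathbb E[H(y)]=\log(y/x_0)/(\mu-\sigma^2/2)$, valid for $y\ge x_0$. ∎

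### A.5 Proof of Proposition 3.1

*Step 1: balanced permutations are banded.* For $u<v$, adding (3.2) for $(u,v)$ and for $(v,u)$ gives
$$(v-u+1)(w_u-w_v)\le2(v-u)D.$$
So a $D$-balanced permutation is $B$-banded for any integer $B\ge2D$.

*Step 2: deleting the largest or smallest entry preserves balance.* Let $w_h$ be the largest entry of a balanced sequence. Only the conditions with $h$ strictly between $u$ and $v$ need checking.

If $u<h<v$, split the new sum into the parts before and after $h$. The first part is empty or is an old sum. The second is at least $\sum_{t\in I(h,v)}(D-\delta_{h,t})\ge0$, because $w_u<w_h$.

If $v<h<u$, the condition says that the mean of the block is at most $w_u+D$. Deleting the largest entry lowers this mean.

Reversing the sequence and changing its sign gives the statement for the smallest entry.

*Step 3: growth.* For permutations $w'$ and $w''$ of lengths $n$ and $n'$, let $w'\oplus w''$ be $w'$ followed by $n+w''$. Across the two summands, $\delta_{u,t}<0$. So $w'\oplus w''$ is balanced if and only if both summands are, and $g_{n+n'}\ge g_ng_{n'}$.

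Conversely, a balanced permutation of length $n+n'$ is determined by its subsequence of values at most $n$, its subsequence of larger values, and the set of positions of the former. Both subsequences are balanced by Step 2. Since $|w_u-u|\le B$, there are at most $4^B$ possible sets of positions. Hence $g_{n+n'}\le4^Bg_ng_{n'}$.

By Fekete's lemma, $\kappa:=\lim g_n^{1/n}$ exists, is finite, and satisfies
$$4^{-B}\kappa^n\le g_n\le\kappa^n.\tag{A.11}$$

Let $\iota_k$ count the balanced permutations of length $k$ that are not nontrivial direct sums. With $g_0=1$, we have $g_n=\sum_{k=1}^n\iota_kg_{n-k}$. By (A.11), $\sum_ng_nx^n$ is finite for $0\le x<1/\kappa$ and tends to infinity as $x\uparrow1/\kappa$. Hence $\sum_k\iota_k\kappa^{-k}=1$.

We use the theorem of Erdős, Feller and Pollard (1949): if $(f_k)_{k\ge1}$ is a probability distribution with $f_1>0$, the sequence defined by $v_0=1$ and $v_n=\sum_{k=1}^nf_kv_{n-k}$ converges. Thus $g_n\kappa^{-n}$ converges, and its limit is positive by (A.11).

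*Step 4: properties of $\kappa$.* For a $B$-banded permutation, $\delta_{u,t}<0$ when $|u-t|>2B$. So only the conditions (3.2) with $|u-v|\le2B$ matter. For $D\le B/2$, the class of balanced permutations therefore increases with $D$, right-continuously, and changes only at fractions with denominator at most $2B$. This shows that $\kappa$ is a step function as claimed.

Next, encode $w$ by the word $(w_u-u)_u$ over $\{-B,\dots,B\}$. Being a balanced permutation is a condition on subwords of bounded length and on the two ends of the word. Such words are counted by a finite transfer matrix with integer entries. Hence $\sum_ng_nx^n$ is a rational function over the rationals, and its pole $1/\kappa$ is algebraic.

All permutations of length $d$ are balanced, so $\kappa^d\ge d!$. In a balanced permutation of length $n$, the entry $n$ is either last or immediately before one of the $d-1$ next largest values. By Step 2, $g_n\le d\,g_{n-1}$, so $\kappa\le d$.

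Finally, let $1\le D<2$. Every descent then has size one, so the entries up to the value $1$ are $h,h-1,\dots,1$ for some $h$. By induction, $w$ is a direct sum of decreasing runs. A run of length $h\ge2$ is balanced exactly when $h/2\le D$. Thus $g_n$ counts the compositions of $n$ into parts at most $\lfloor2D\rfloor$, which gives the two stated values. ∎

### A.6 Proof of Theorem 3.1(ii) and Theorem 3.2

Let $\theta<1$ and $c_\theta:=(1-\theta)|\zeta(\theta)|$. Fix an integer $B\ge\max(2,2D)$ satisfying (A.10). Below, "banded" means $B$-banded.

**Lemma A.5.** *There are an integer $L\ge2B$ and numbers $\omega_u>0$ such that, for every $N$ and every banded order $w$:*

*(a) $G_{u,v}>0$ if $|u-v|>L$;*

*(b) if $0<|u-v|\le L$, then as $u\to\infty$, uniformly in $N$, $w$ and $v$,*
$$G_{u,v}/\omega_u=D-\delta_{u,v}+Dc_\theta u^{\theta-1}(1+o(1)).$$

*The constants $B$, $L$ and the error term can be chosen uniformly for $(\theta,\eta)$ in a compact subset of $(0,1)\times(0,\infty)$.*

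*Proof.* Write $i=w_u$ and $j=w_v$.

(a) If $v>u+2B$, then $j>i$. For $r\le S_v-\lambda_i$ we have $A_i(r)\le A_i(S_v-\lambda_i)\le A_j(S_{v-1})$. Since $p_i>p_j$, it follows that $z_i(r)>y_v$, and $G_{u,v}>0$.

Now let $v<u-L$, so that $i-j>L-2B$. Set $C_2:=(1-q)^{-1/(\eta q)}$.

Suppose first that $i>C_2j$. The mean of $h^{-q}$ over any interval $[h',h'']\subset(0,\infty)$ is at most $(h'')^{-q}/(1-q)$. Also $A_i(S_v)\ge A_j(S_{v-1})$. The $dA_i$-mean of $z_i^\nu$ over $[S_{v-1},S_v]$ is therefore at most $(p_i/p_j)^qy_v^\nu/(1-q)$, which is less than $y_v^\nu$.

Suppose next that $i\le C_2j$. For $L$ large, this forces $j\ge4B+2$. By (A.9), $S_{v-1}\ge\Lambda_{j-1-2B}\ge j\lambda_j/2$. For $r\ge S_{v-1}$ and $L$ large,
$$\log\frac{A_j(S_{v-1})}{A_i(r)}\le\frac{2(\gamma-1)}j<\frac{\eta(L-2B)}{C_2j}\le\log\frac{p_j}{p_i}.$$
Thus $z_i(r)<y_v$. In both cases $G_{u,v}>0$.

(b) By (A.9), the integers $i$, $j$ and $v$ equal $u+O(1)$. Both $S_{v-1}$ and every $r$ in the interval of integration equal $\Lambda_u+O(\lambda_u)$. Since $\lambda_u/\Lambda_u\le1/u$, the midpoint rule gives
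$$A_i(r)=\gamma(r+\lambda_i/2)^{\gamma-1}\big(1+O(u^{-2})\big),$$
and similarly for $A_j(S_{v-1})$. Hence
$$\Theta(r):=(\gamma-1)\log\frac{z_i(r)}{y_v}=\frac{\eta(j-i)}u+\frac{\gamma-1}{\Lambda_u}\Big(S_{v-1}+\frac{\lambda_j}2-r-\frac{\lambda_i}2\Big)+O(u^{-2}).$$
Let $\varepsilon=\operatorname{sgn}(v-u)$. The interval of integration has length $\lambda_j$, and the mean of the large bracket over it is $\varepsilon\lambda_i/2$. By definition,
$$G_{u,v}=\varepsilon\,y_v^\nu\int\big(e^{q\Theta(r)}-1\big)A_i'(r)\,dr.$$
Here $\Theta=O(1/u)$, and $\lambda_jy_v^\nu A_i'(r)=\lambda_u\bar y_u^\nu A_u'(\Lambda_u)(1+O(1/u))$. With $\omega_u:=q\eta\lambda_u\bar y_u^\nu A_u'(\Lambda_u)/u$, we obtain
$$\frac{G_{u,v}}{\omega_u}=-\delta_{u,v}+\frac{(\gamma-1)u\lambda_u}{2\eta\Lambda_u}+O(1/u).$$
The Euler–Maclaurin formula gives $\Lambda_u=u^{1-\theta}/(1-\theta)+\zeta(\theta)+O(u^{-\theta})$, and $\zeta<0$ on $(0,1)$. The middle term is therefore $D/(1-c_\theta u^{\theta-1}+O(1/u))$. Since $1/u=o(u^{\theta-1})$, this proves (b).

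All the estimates above are locally uniform in $(\theta,\eta)$. ∎

**Proof of Theorem 3.1(ii).** Since $D\ge1$, we have $\theta<1$. Let $w$ be banded and $0<|u-v|\le L$. By Lemma A.5(b), for large $u$ the sum in (2.4), divided by $\omega_u$, exceeds the sum in (3.2) by a positive quantity that tends to $0$. The sum in (3.2) belongs to $\bigcup_{h=1}^L(hD+\mathbb Z)$, whose negative elements are bounded away from $0$. So for large $u$, one sum is nonnegative exactly when the other is.

The terms with $|u-t|>L$ are positive in both sums. Hence there is $K$ such that, for every banded $w$ and every $u>K$,
$$\text{(2.4) holds at }u\text{ for all }v\iff\text{(3.2) holds at }u\text{ for all }v.\tag{A.12}$$

*An upper bound.* Let $w\in\mathcal E_N$. By (A.12), the entries after position $K$ form a balanced sequence. They include all values above $K+B$. By Step 2 of Section A.5, these values form a balanced subsequence. The remaining values lie in the first $K+2B$ positions. Hence, for large $N$,
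$$e_N\le(K+2B)!\,g_{N-K-B}\le(K+2B)!\,\kappa^N.\tag{A.13}$$

*A decomposition.* Let $w'$ be a permutation of length $n\ge K+L$. We claim that $w'\oplus w''$ is an equilibrium order if and only if $w'\in\mathcal E_n$ and $w''$ is balanced.

Necessity follows from (A.12), and from the fact that the conditions defining $\mathcal E_n$ are among those for $w'\oplus w''$. For sufficiency, the direct sum is banded. For $u\le K$, the conditions with $|u-v|\le L$ involve only $w'$, and Lemma A.5(a) gives the others. For $u>K$, condition (3.2) holds within the summand containing $u$, and the terms from the other summand are positive. Then (A.12) proves the claim.

For $n\ge K+L$, let $h_n$ count the orders in $\mathcal E_n$ that have no proper first summand of length at least $K+L$. Splitting each order at its shortest first summand of length at least $K+L$ gives
$$e_N\kappa^{-N}=\sum_{n=K+L}^N\big(h_n\kappa^{-n}\big)\big(g_{N-n}\kappa^{-(N-n)}\big).$$
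By (A.11) and (A.13), $\sum_nh_n\kappa^{-n}<\infty$. This sum is positive, since $h_{K+L}=e_{K+L}\ge1$ by Theorem 2.1(ii). Proposition 3.1 and dominated convergence show that $e_N\kappa^{-N}$ has a finite positive limit. ∎

**Proof of Theorem 3.2.** (i) When $\eta=\theta$ and $h>0$, we have $D\ge h/2$ exactly when $\theta\le(\gamma-1)/(\gamma-1+h)$. Take $h=2$ and $h=3$, and apply Theorem 3.1 and Proposition 3.1.

(ii) Fix $\epsilon\in(0,1)$ and $\theta_1\in(\theta_c,1)$, and let $\theta\in(\theta_c,\theta_1]$. By Lemma A.5, we can choose $B$, $L$ and $K$ independent of $\theta$ such that, for banded $w$, $u>K$ and $0<|u-v|\le L$,
$$D\big(1+(1-\epsilon)c_\theta u^{\theta-1}\big)\le\frac{G_{u,v}}{\omega_u}+\delta_{u,v}\le D\big(1+(1+\epsilon)c_\theta u^{\theta-1}\big)\le\frac54.\tag{A.14}$$
Since $D/(1-D)=\theta_c(1-\theta)/(\theta-\theta_c)$, the lower bound is at least $1$ for $u\le u_-$, and the upper bound is less than $1$ for $u>u_+$, where
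$$u_\pm:=\Big((1\pm\epsilon)\frac{\theta_c(1-\theta)^2|\zeta(\theta)|}{\theta-\theta_c}\Big)^{1/(1-\theta)}.$$
Take $\theta$ close enough to $\theta_c$ that $u_->K+L+1$, and then take $N$ large.

*Upper bound.* Let $w\in\mathcal E_N$ and $n_+=\lceil u_+\rceil$. By (A.14), $w$ is increasing after position $n_+$. So the values above $n_++B$ come last, in increasing order. The entries after position $K$ form a $\frac54$-balanced sequence, and $\kappa(\frac54)=\varphi$. The argument for (A.13) gives
$$e_N\le(K+2B)!\,\varphi^{n_+}.$$

*Lower bound.* Take $w'\in\mathcal E_{K+L}$ and any $1$-balanced permutation $w''$ of length $\lfloor u_-\rfloor-K-L$. The order $w'\oplus w''\oplus\mathrm{id}$ of length $N$ is banded. Its conditions at $u\le K$ hold as in the previous proof. For $u>K$, the terms $G_{u,v}$ across different summands are positive, by (A.14) and Lemma A.5(a). So are the terms within the last summand. The conditions within $w'$ hold by assumption, and those within $w''$ hold because $u\le u_-$ there. By (A.11),
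$$e_N\ge4^{-B}\varphi^{\lfloor u_-\rfloor-K-L}.$$

Thus $u_-\log\varphi-O(1)\le\log e_\infty\le u_+\log\varphi+O(1)$. Finally, $1/(1-\theta)=(\gamma+1)/2+O(\theta-\theta_c)$, so as $\theta\downarrow\theta_c$,
$$u_\pm\sim\Big((1\pm\epsilon)\frac{\theta_c(1-\theta_c)^2|\zeta(\theta_c)|}{\theta-\theta_c}\Big)^{(\gamma+1)/2}.$$
Letting $\epsilon\downarrow0$ concludes the proof. ∎
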